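# Auditing Multiclass Fairness from Label Proportions Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program decides whether the label proportions of a classifier are compatible with equalized odds. We ask whether this test has a tolerant version under the unfairness measure of Sabato, Treister and Yom-Tov, and show that it does not unless P = NP. For all $\varepsilon,\delta>0$, it is NP-hard to distinguish proportions that can be explained by treating at most an $\varepsilon$ fraction of the population unfairly from proportions whose every explanation treats at least a $1-\delta$ fraction unfairly. This determines the approximability of the minimal discrepancy, which weighs unfairness by $\beta$ and error by $1-\beta$: ignoring fairness achieves the ratio $1/(1-\beta)$, and every smaller constant is NP-hard. We also determine how the difficulty depends on label imbalance. If no true label is more than $t$ times as frequent as a label that is predicted in the same sub-population, then a tolerance of order $1/\log t$ is achievable in polynomial time for fixed $t$, while a tolerance of order $\log\log t/\log t$ is NP-hard.

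**Keywords:** Equalized odds, fairness auditing, label proportions, multiclass classifiers, hardness of approximation

## 1. Introduction

A regulator who examines an automated decision system may have access neither to the system nor to individual records. Often, all that is known is how frequently each label occurs, and how frequently it is predicted, in each sub-population. Sabato and Yom-Tov (2020) and Sabato et al. (2024) showed that these *label proportions* can prove that a classifier is unfair. They measure unfairness by the fraction of the population that is not classified according to a common baseline. They then minimize it, possibly together with the error, over all classifiers that agree with the proportions. For two labels they solve this problem. For more labels, they give a local optimization procedure and a lower bound, with no guarantee on the gap between them.

As an example, suppose that a hospital network reports how often its software assigns each of many diagnoses in each district, and that a registry provides the true frequencies. A linear program tells the regulator whether a perfectly fair classifier could have produced these numbers. With many districts, the answer will usually be negative, and the network will reply that its classifier is only claimed to be nearly fair. Can the regulator check this claim? Can it at least reject the claim when every classifier that fits the numbers is unfair to almost everyone?

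We show that even the second task is NP-hard when the numbers of labels and sub-populations are part of the input. Thus, zero unfairness can be recognized efficiently, but unfairness of 1% cannot be told from unfairness of 99%, unless P = NP.

This gives the exact approximability of the *minimal discrepancy*, the smallest possible value of $\beta\cdot\text{unfairness}+(1-\beta)\cdot\text{error}$. Taking the most accurate classifier that fits the proportions, with no regard for fairness, approximates it within $1/(1-\beta)$. We show that this ratio is optimal for every $\beta\in(0,1)$. This is the sense in which the problem is approximation resistant.

We then ask what makes an input hard. Let $t$ bound the ratio between the frequency of a true label and the frequency of a label predicted in the same sub-population. For each fixed $t$, we give a polynomial-time lower bound on the unfairness whose quality does not depend on the number of labels or sub-populations. It separates unfairness of order $1/\log t$ from constant unfairness. Our hardness result matches this up to a factor of $\log\log t$.

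**Paper structure.** Section 2 reviews related work and Section 3 fixes notation. Section 4 gives the simple approximation and reformulates the problem as a packing problem. The hardness results are proved in Section 5, and the algorithm for bounded imbalance is given in Section 6. Section 7 discusses the results. Two lemmas are proved in the appendices.

## 2. Related work

Equalized odds was proposed by Hardt et al. (2016). The unfairness measure and the minimal discrepancy are due to Sabato and Yom-Tov (2020) for two labels and to Sabato et al. (2024) in general. A later version of the latter work (Sabato et al., 2025) names the measure Disparate Conditional Prediction and notes that computing it may be intractable. We know of no published inapproximability result or approximation guarantee for the multiclass problem with label proportions.

The measure is an instance of the mixture index of fit of Rudas et al. (1994), and the existence of a perfectly fair explanation is the garbling relation of Blackwell (1953). Our packing formulation is a constrained nonnegative matrix underapproximation. Gillis and Glineur (2010) showed that the least-squares version of underapproximation is NP-hard to solve exactly. Other hardness results in this area have different sources. In Kearns et al. (2018) the auditor must search a large implicit family of subgroups, and in Saket (2021) a learner must fit a halfspace to label proportions. Here the sub-populations are listed explicitly and the classifier is unrestricted.

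Tolerant versions of tractable feasibility problems were studied by Zwick (1998). Håstad (2001) showed that linear equations modulo a prime have no efficient tolerant test unless P = NP. For unique games, a tolerance threshold that is inverse logarithmic in the alphabet size is known, assuming the Unique Games Conjecture (Charikar et al., 2006; Khot et al., 2007). Our reduction needs no conjecture, and starts from a theorem of Chan (2016).

Several of our tools come from earlier work:

- Encoding a satisfying assignment as an exact partition is as in Feige (1998). Forcing congestion in all other solutions is as in hardness proofs for vector scheduling (Chekuri and Khanna, 2004; Sandeep, 2021) and rainbow coloring (Guruswami and Lee, 2018).
- Our degree reduction combines expanders (Papadimitriou and Yannakakis, 1991; Moshkovitz and Raz, 2010) with sampling (Trevisan, 2001).
- Lemma 5 is an extremal statement about sparse random sets, of the kind studied by Conlon and Gowers (2016) and Schacht (2016). We prove it directly to control the constants.
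- Our algorithm uses a configuration linear program (Bansal and Sviridenko, 2006) and randomized rounding with alterations (Raghavan and Thompson, 1987; Bansal et al., 2012).

The main new ingredient is a family of sub-populations that forces a fractional baseline to behave like an integral assignment.

## 3. Preliminaries

We follow the notation of Sabato et al. (2024). Let $\mathcal Y$ be a set of $k$ labels and $\mathcal G$ a finite set of *regions*, one for each sub-population. Let $\Delta$ be the simplex over $\mathcal Y$, and let $\mathcal M_\Delta$ be the set of $k\times k$ matrices with rows in $\Delta$. The auditor receives
$$\mathrm{Inputs}=(\mathbf w,\{(\pi_g,\hat p_g)\}_{g\in\mathcal G})$$
as an explicit list of rational numbers. Here $w_g>0$ is the fraction of the population in region $g$, and $\pi_g,\hat p_g\in\Delta$ are the proportions of true and predicted labels in that region.

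A classifier is described by confusion matrices $A_{\mathcal G}=(A_g)_{g\in\mathcal G}$, where $A_g=(\alpha_g^{yz})\in\mathcal M_\Delta$. It is *consistent* with Inputs if $A_g^T\pi_g=\hat p_g$ for all $g$. Its error and unfairness are
$$\mathrm{error}(A_{\mathcal G})=\sum_{g,y}w_g\pi_g^y(1-\alpha_g^{yy}),\qquad \mathrm{unfairness}(A_{\mathcal G})=\min_{B,\eta}\sum_{g,y}w_g\pi_g^y\eta_g^y .$$
The minimum is over a *baseline* $B=(b^{yz})\in\mathcal M_\Delta$, with rows $b^y$, and numbers $\eta_g^y\in[0,1]$ such that
$$\alpha_g^{yz}\ge(1-\eta_g^y)\,b^{yz}\qquad\text{for all }g,y,z. \tag{1}$$
Eq. (1) says that row $y$ of $A_g$ is a mixture of $b^y$, with weight $1-\eta_g^y$, and an arbitrary nuisance distribution.

For $\beta\in[0,1]$, let $\mathrm{disc}_\beta=\beta\cdot\mathrm{unfairness}+(1-\beta)\cdot\mathrm{error}$, and let $\mathrm{mindisc}_\beta$ be its minimum over consistent classifiers. In particular, $\mathrm{mindisc}_1$ is the smallest unfairness that the proportions allow. It is zero exactly when the linear system $B\in\mathcal M_\Delta$, $B^T\pi_g=\hat p_g$ for all $g$, is feasible.

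For a positive integer $t$, we say that Inputs has *imbalance at most $t$* if
$$\pi_g^y\le t\,\hat p_g^z\qquad\text{for all }g,y,z\text{ with }\hat p_g^z>0 .$$
All NP-hardness statements refer to deterministic polynomial-time many-one reductions.

## 4. Bounding the discrepancy using the error alone

A consistent classifier of minimal error is easy to find: in each region, take a maximal coupling of $\pi_g$ and $\hat p_g$. Its error is $\mathrm{mindisc}_0=\frac12\sum_g w_g\|\pi_g-\hat p_g\|_1$. The following lemma shows that it approximates $\mathrm{mindisc}_\beta$ within $1/(1-\beta)$.

**Lemma 1** *If $A^*_{\mathcal G}$ is a consistent classifier of minimal error, then*
$$(1-\beta)\,\mathrm{mindisc}_0\le\mathrm{mindisc}_\beta\le\mathrm{disc}_\beta(A^*_{\mathcal G})\le\mathrm{mindisc}_0 .$$

**Proof** The first two inequalities follow from the definitions. For the third, note that Eq. (1) holds with the identity matrix as the baseline and $\eta_g^y=1-\alpha_g^{yy}$. Hence the unfairness of a classifier never exceeds its error. ∎

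To study whether one can do better, we eliminate the confusion matrices. A *packing* is a pair $(B,x)$, with $B\in\mathcal M_\Delta$ and $x_g^y\in[0,1]$, such that
$$\sum_y\pi_g^y\,x_g^y\,b^{yz}\le\hat p_g^z\qquad\text{for all }g,z. \tag{2}$$
Its *value* is $\sum_{g,y}w_g\pi_g^yx_g^y$, the fraction of the population that follows the baseline.

**Lemma 2** *The maximal value of a packing is $1-\mathrm{mindisc}_1$.*

**Proof** If a consistent classifier satisfies Eq. (1), then $(B,1-\eta)$ is a packing. Conversely, let $(B,x)$ be a packing. The vector $\hat p_g-\sum_y\pi_g^yx_g^yb^y$ is nonnegative and has total mass $\sum_y\pi_g^y(1-x_g^y)$. Let $N_g\in\Delta$ be its normalization, chosen arbitrarily if the vector is zero. The rows $x_g^yb^y+(1-x_g^y)N_g$ define a consistent classifier, which satisfies Eq. (1) with $\eta=1-x$. ∎

## 5. Distinguishing near-fairness from near-total unfairness

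We now state the main result.

**Theorem 3** *For every $\delta\in(0,\frac12]$ there is a constant $C_\delta$ such that for every rational $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish between*
$$\mathrm{mindisc}_1\le\varepsilon\qquad\text{and}\qquad\mathrm{mindisc}_1\ge1-\delta .$$
*This holds even if the imbalance is at most $(1/\varepsilon)^{C_\delta/\varepsilon}$ and every consistent classifier has error $1$.*

Section 5.1 describes the problem that we reduce from, and Section 5.2 gives the reduction. Sections 5.3 and 5.4 analyze the two cases. In Section 5.5 we extend the result to accurate classifiers and to all values of $\beta$.

### 5.1 A hard problem on points and lines

Let $q$ be an odd prime. A *$q$-system* has a set $V$ of variables, partitioned into parts $(V_i)_{i\in\mathbb F_q}$, and a multiset $E$ of constraints. For each $i\in\mathbb F_q$, a constraint $e$ specifies a variable $v_{e,i}\in V_i$ and a shift $s_{e,i}\in\mathbb F_q$. The *trace* of an assignment $\phi:V\to\mathbb F_q$ on $e$ is the function
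$$r_e:\mathbb F_q\to\mathbb F_q,\qquad r_e(i)=\phi(v_{e,i})-s_{e,i}.$$
We write $e\ni v$ if $v$ occurs in $e$, and treat repeated constraints as distinct. The system is *$d$-regular* if every variable occurs in exactly $d$ constraints.

The affine functions form a balanced pairwise independent subgroup of $\mathbb F_q^q$, of density $q^{2-q}$. For this subgroup, the main theorem of Chan (2016) reads as follows. His instances are multi-player games, so their variables are partitioned as above. Weights on constraints can be replaced by repetitions at an arbitrarily small loss.

**Theorem 4 (Chan, 2016)** *For every odd prime $q$ and every $\zeta>0$, it is NP-hard to distinguish $q$-systems in which some assignment has an affine trace on at least a $1-\zeta$ fraction of the constraints, from $q$-systems in which every assignment has an affine trace on at most a $q^{2-q}+\zeta$ fraction of them.*

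We need a geometric version of this theorem. Given an integer $R\ge32$, set $J=R^{8R}$ and fix a prime $q\in[2RJ,4RJ]$. Let $\mathcal L$ be the set of the $Jq$ lines in $\mathbb F_q^2$ with slope in $\{0,\ldots,J-1\}$. We call a function $r:\mathbb F_q\to\mathbb F_q$

- *transversal*, if its graph meets every line of $\mathcal L$ exactly once;
- *scattered*, if its graph contains a set of at least $q/R$ points, at most $R$ of which lie on any one line of $\mathcal L$.

An affine function whose slope is not in $\{0,\ldots,J-1\}$ is transversal. Being scattered is a much weaker property, but it is still rare.

**Lemma 5** *At most a $2^{-q}$ fraction of the functions $\mathbb F_q\to\mathbb F_q$ are scattered.*

**Lemma 6** *For every integer $R\ge32$ there is an integer $d\le q^{O(1)}$, with an absolute constant in the exponent, such that it is NP-hard to distinguish between the following cases for a $d$-regular $q$-system.*

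- *Yes: For some assignment, at least a $1-1/R$ fraction of the traces are transversal.*
- *No: For every assignment, less than a $1/R$ fraction of the traces are scattered.*

Lemma 5 is proved in Appendix A, and Lemma 6 in Appendix B.

### 5.2 Constructing the label proportions

The idea is as follows. In each region, the true labels stand for the variables, and the predicted labels stand for lines, with a separate plane for each constraint. A baseline row assigns a value to its variable by placing its mass on the lines through the corresponding points. Transversal traces then fill the predicted proportions exactly.

A baseline could cheat in two ways. It could average over many values, or it could use only selected lines through a point and so avoid the other variables. We prevent the first by making each value, with a small probability, point to labels that are never predicted in the region. By Eq. (2), a row that touches such a label cannot be used there at all. We prevent the second by giving the lines random names, so that a row cannot tell which name belongs to which line.

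**Parameters.** Set
$$\gamma=\delta/4,\qquad L=\lceil(2/\varepsilon)\ln(1/\gamma)\rceil,\qquad R=\lceil4L/\gamma^2\rceil .$$
Then $R\ge32$ and $1/R\le\varepsilon/2$. Take $J,q,d$ as in Section 5.1, and set
$$M=\lceil8LdJ/\gamma^2\rceil,\qquad t=dJM .$$
All these numbers are constants, and $t=R^{O(R)}\le(1/\varepsilon)^{C_\delta/\varepsilon}$ for a suitable $C_\delta$. Consider a system as in Lemma 6 with $n$ variables, so that $|E|=nd/q$.

**Cells.** Let $\mathcal C=E\times\mathcal L\times[M]$ be the set of *cells*. Then $|\mathcal C|=nt$. For $v=v_{e,i}$ and $a\in\mathbb F_q$, define
$$S(v,a,e)=\{(e,\ell,j)\in\mathcal C:\ (i,a-s_{e,i})\in\ell\}.$$
This set has $JM$ cells. For a fixed $v$, the $qd$ sets $S(v,a,e)$ are pairwise disjoint, since a line of $\mathcal L$ has only one point with first coordinate $i$. Together they contain $qt$ cells.

**Regions.** Let $Q$ be the smallest prime that is at least $2(nt)^2/\gamma$. Identify $\mathcal C\times\{0,1\}$ with a subset of $\mathbb F_Q$. Draw, independently,

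- a uniformly random polynomial $\nu$ of degree at most $qt$ over $\mathbb F_Q$;
- independent bits $\xi=(\xi_a)_{a\in\mathbb F_q}$ with $\mathbb P[\xi_a=1]=\varepsilon/2$.

There is one region for each outcome $g=(\nu,\xi)$, and $w_g$ is its probability. We call $\nu(c,0)$ the *real name* of cell $c$, and $\nu(c,1)$ its *decoy name*. The values of $\nu$ at any $qt+1$ distinct points are independent and uniform. In particular, $\nu$ is injective on $\mathcal C\times\{0,1\}$ except with probability $\binom{2nt}{2}/Q\le\gamma$.

**Labels.** In region $g$, the name of a cell $c\in S(v,a,e)$ that is *shown to $v$* is $\nu(c,\xi_a)$. Let $O_{a,e}$ be the unordered multiset of the names shown to $v$ for the cells of $S(v,a,e)$. The *view* of $v$ is
$$y_g(v)=\big(v,\ (O_{a,e})_{a\in\mathbb F_q,\ e\ni v}\big).$$
The label set $\mathcal Y$ is the disjoint union of $\mathbb F_Q$ and the set of all views that occur. A view is a single label, with a single baseline row, however many regions it occurs in.

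**Proportions.** Let $\pi_g$ be uniform on the $n$ views $y_g(v)$, $v\in V$. Let $\hat p_g$ be the distribution of the real name of a uniformly random cell.

There are $2^qQ^{qt+1}=n^{O(1)}$ regions, so the construction takes polynomial time. The nonzero entries of $\pi_g$ equal $1/n$, and those of $\hat p_g$ are at least $1/(nt)$. Thus, the imbalance is at most $t$. Since $\pi_g$ and $\hat p_g$ have disjoint supports, every consistent classifier has error $1$.

We will use three facts about a fixed variable $v$ and a region drawn according to $\mathbf w$.

- **(F1)** Given any $\xi$, the $qt$ names shown to $v$ are independent and uniform. Hence the view of $v$ is independent of $\xi$.
- **(F2)** Given $\xi$ and the names shown to $v$, the value of $\nu$ at any one of the remaining points of $\mathcal C\times\{0,1\}$ is uniform.
- **(F3)** Given a view with no repeated names, the shown names define a uniformly random bijection from $S(v,a,e)$ to $O_{a,e}$.

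The first two follow from the $(qt+1)$-wise independence of $\nu$, and the third follows from the first.

### 5.3 The Yes case

**Lemma 7** *In the Yes case, $\mathrm{mindisc}_1\le\varepsilon$.*

**Proof** Let $\phi$ be the promised assignment, let $E'$ be the set of constraints on which its trace is transversal, and let $d_v$ be the number of constraints of $E'$ that contain $v$. For a view $y$ of $v$, let $b^y$ be the distribution obtained by choosing a uniform constraint $e\in E'$ that contains $v$, and then a uniform member of $O_{\phi(v),e}$. If $d_v=0$, or if $y$ is not a view, choose $b^y$ arbitrarily. For $y=y_g(v)$, set
$$x_g^y=(1-\xi_{\phi(v)})\,d_v/d ,$$
and set all other entries of $x$ to zero.

Fix a region. A variable with $\xi_{\phi(v)}=1$ or $d_v=0$ contributes nothing to Eq. (2). Any other variable contributes
$$\frac1n\cdot\frac{d_v}{d}\cdot\frac1{d_vJM}=\frac1{nt}$$
to the real name of each cell of $S(v,\phi(v),e)$, for each $e\in E'$ that contains it. The variable $v_{e,i}$ can contribute through the cell $(e,\ell,j)$ only if $(i,r_e(i))\in\ell$. For $e\in E'$, this holds for exactly one $i$. Each cell adds $1/(nt)$ to the predicted proportion of its real name, so Eq. (2) holds.

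The value of this packing is $(1-\varepsilon/2)|E'|/|E|\ge1-\varepsilon$. The claim follows from Lemma 2. ∎

### 5.4 The No case

**Lemma 8** *In the No case, $\mathrm{mindisc}_1\ge1-\delta$.*

**Proof** Fix a packing $(B,x)$. Its value is $\mathbb E[x_g^{y_g(v)}]$, where $g\sim\mathbf w$ and $v$ is an independent uniform variable. Call $v$ *active* in $g$ if $\nu$ is injective on $\mathcal C\times\{0,1\}$ and $x_g^{y_g(v)}\ge\gamma$. Then
$$\text{value}\le2\gamma+\mathbb P[v\text{ is active}]. \tag{3}$$
If $v$ is active and has view $y$, then $\hat p_g$ is uniform on the $nt$ real names, and Eq. (2) implies that
$$b^y\text{ is supported on real names, and }b^{yz}\le\frac1{\gamma t}\text{ for all }z. \tag{4}$$
We bound the probability in Eq. (3) in three steps.

*Step 1: A useful row involves few values.* Call a view $y$ *tame* if the following hold.

(a) It has no repeated names, and all entries of $b^y$ are at most $1/(\gamma t)$.

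(b) The row $b^y$ is supported on names listed in $y$.

(c) There are at most $L$ values $a$ for which $b^y(\bigcup_{e\ni v}O_{a,e})>0$.

Condition on a view $y$ that is not tame. If (a) fails, then $v$ is not active. If (b) fails, fix a label $z$ that is not listed in $y$ and has $b^{yz}>0$. By Eq. (4), $v$ can be active only if $z=\nu(c,0)$ for a point $(c,0)$ whose value is not shown to $v$. By (F2), this has probability at most $nt/Q\le\gamma$. If (c) fails, then by Eq. (4) and injectivity, $v$ can be active only if $\xi_a=0$ for each of more than $L$ values determined by $y$. By (F1), this has probability at most $(1-\varepsilon/2)^L\le\gamma$. Thus, given a view that is not tame, $v$ is active with probability at most $\gamma$.

*Step 2: A tame row loads all the lines through its point.* Let $y$ be tame. By (b) and (c), we can fix a value $a=a(y)$ such that the masses $m_e:=b^y(O_{a,e})$ satisfy $\sum_{e\ni v}m_e\ge1/L$. Say that $y$ *uses* $e$ if $m_e\ge1/(2Ld)$. The unused constraints carry a total mass of at most $1/(2L)$, and by (a), $m_e\le JM/(\gamma t)=1/(\gamma d)$. Therefore,
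$$y\text{ uses at least }\frac{\gamma d}{2L}\text{ constraints.} \tag{5}$$

Suppose that $y$ uses $e$, where $v=v_{e,i}$, and let $\ell$ be one of the $J$ lines of $\mathcal L$ through $(i,a-s_{e,i})$. Let $X_{e,\ell}$ be the total mass that $b^y$ puts on the names shown to $v$ for the cells $(e,\ell,1),\ldots,(e,\ell,M)$. By (F3), given $y$, this is the sum of a sample of size $M$, drawn without replacement from $JM$ numbers in $[0,1/(\gamma t)]$ whose sum is $m_e$. Hence
$$\mathbb E[X_{e,\ell}\mid y]=\frac{m_e}{J}\ge\frac1{2LdJ},\qquad \mathrm{Var}[X_{e,\ell}\mid y]\le\frac{\mathbb E[X_{e,\ell}\mid y]}{\gamma t}.$$
By Chebyshev's inequality,
$$\mathbb P\Big[X_{e,\ell}<\frac1{4LdJ}\ \Big|\ y\Big]\le\frac{8LdJ}{\gamma t}=\frac{8L}{\gamma M}\le\frac{\gamma}{dJ}.$$

Call $v$ *spread* in $g$ if its view is tame and $X_{e,\ell}\ge1/(4LdJ)$ for all of these pairs $(e,\ell)$. There are at most $dJ$ such pairs. So given a tame view, $v$ is spread with probability at least $1-\gamma$. Combining this with Step 1 and averaging over the view,
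$$\mathbb P[v\text{ is active and not spread}]\le\gamma. \tag{6}$$

*Step 3: Few variables are both active and spread.* Fix a region $g$, and let $W$ be the set of these variables. Assume for contradiction that $|W|\ge\gamma n$. Define $\phi(v)=a(y_g(v))$ for $v\in W$, and $\phi(v)=0$ otherwise. Let $r_e$ be the traces of $\phi$, and let
$$I_e=\{i\in\mathbb F_q:\ v_{e,i}\in W\text{ and }y_g(v_{e,i})\text{ uses }e\}.$$
By Eq. (4), $\xi_{\phi(v)}=0$ for every $v\in W$. Thus, the names shown to $v$ for the value $\phi(v)$ are the real ones.

Fix $e\in E$ and $\ell\in\mathcal L$. Summing Eq. (2) over the real names of the $M$ cells $(e,\ell,j)$ gives
$$\big|\{i\in I_e:(i,r_e(i))\in\ell\}\big|\cdot\frac\gamma n\cdot\frac1{4LdJ}\ \le\ \frac M{nt}=\frac1{ndJ}.$$
So every line of $\mathcal L$ contains at most $4L/\gamma\le R$ of the points $(i,r_e(i))$, $i\in I_e$. It follows that $r_e$ is scattered whenever $|I_e|\ge q/R$. On the other hand, Eq. (5) gives
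$$\frac1{|E|}\sum_{e\in E}\frac{|I_e|}q\ \ge\ \frac1{nd}\cdot\gamma n\cdot\frac{\gamma d}{2L}=\frac{\gamma^2}{2L}\ge\frac2R .$$
Since $|I_e|/q\le1$, at least a $1/R$ fraction of the constraints have $|I_e|\ge q/R$. This contradicts the No case.

Therefore $|W|<\gamma n$ in every region. By Eq. (3) and Eq. (6), the value of the packing is at most $4\gamma=\delta$. The claim follows from Lemma 2. ∎

Theorem 3 follows from Lemmas 6, 7 and 8, together with the properties of the construction noted in Section 5.2.

### 5.5 The approximability of the minimal discrepancy

In the construction above, all predictions are wrong. Nearly this much is necessary for Theorem 3, since unfairness is at most the error. For accurate classifiers, the same construction shows that unfairness close to zero cannot be told from unfairness close to the error.

**Theorem 9** *Fix a rational $\rho\in(0,1]$, and consider inputs on which every consistent classifier has error exactly $\rho$.*

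1. *For every $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\mathrm{mindisc}_1\le\varepsilon\rho$ from $\mathrm{mindisc}_1\ge(1-\varepsilon)\rho$.*
2. *For every $\beta\in(0,1)$, it is NP-hard to approximate $\mathrm{mindisc}_\beta$ within any constant factor smaller than $1/(1-\beta)$. For $\beta=1$, every constant factor is NP-hard.*

**Proof** We may assume that $\varepsilon$ is rational. Apply Theorem 3 with $\delta=\varepsilon$, and multiply all the weights by $\rho$. Add a region of weight $1-\rho$, in which both proportions are concentrated on one new label. Every consistent classifier now has error $\rho$.

The new region can be packed completely. An old row that puts mass on the new label cannot be used in any old region, so the new label does not help there. By Lemma 2, $\mathrm{mindisc}_1$ is multiplied by $\rho$, which proves the first part.

On these inputs, $\mathrm{mindisc}_\beta=(1-\beta)\rho+\beta\cdot\mathrm{mindisc}_1$. The ratio between the two cases is at least $(1-\beta\varepsilon)/(1-\beta+\beta\varepsilon)$. Letting $\varepsilon\to0$ proves the second part. ∎

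Thus, unless P = NP, the ratio given by Lemma 1 is optimal.

## 6. Lower-bounding unfairness when the imbalance is bounded

The imbalance in Theorem 3 is slightly more than exponential in $1/\varepsilon$. We now show that exponential imbalance is necessary, by giving a linear program that succeeds otherwise.

Assume that the imbalance is at most $t$. Let $\Delta_t$ be the set of vectors in $\Delta$ whose entries are multiples of $1/t$. There are at most $k^t$ such vectors, and each is supported on at most $t$ labels. The program chooses, for each label $y$, a distribution $(\sigma_{y,u})_{u\in\Delta_t}$ over these vectors. The variable $f_{g,y,u}$ is the part of $\sigma_{y,u}$ that is used in region $g$.

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{g,y}w_g\pi_g^y\Big(1-\sum_uf_{g,y,u}\Big)\\
\text{s.t.}\quad&\sum_u\sigma_{y,u}=1,\qquad0\le f_{g,y,u}\le\sigma_{y,u}&&\forall g,y,u,\\
&\sum_{y,u}\pi_g^yf_{g,y,u}\,u^z\le\hat p_g^z&&\forall g,z,\\
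&\pi_g^yf_{g,y,u}\,u^z\le2\sigma_{y,u}\,\hat p_g^z&&\forall g,y,u,z.
\end{aligned}\tag{7}
$$

This program has $|\mathcal G|\,k^{O(t)}$ variables and constraints. Its last constraint ensures that no single choice of $u$ greatly overloads a predicted label.

**Theorem 10** *Suppose that the imbalance is at most $t$, and let $\lambda$ be the optimal value of Eq. (7). For every $\gamma\in(0,1)$,*
$$\lambda\ \le\ \mathrm{mindisc}_1\ \le\ 2\gamma+h\lambda,\qquad\text{where }h=\big\lceil48\gamma^{-2}\ln(18t/\gamma^3)\big\rceil .$$

**Proof** For the lower bound, let $(B,x)$ be an optimal packing. The vector $tb^y$ lies in the polytope of vectors with sum $t$ whose coordinate $z$ is between $\lfloor tb^{yz}\rfloor$ and $\lceil tb^{yz}\rceil$. This polytope has integer vertices. Hence $b^y$ is a convex combination $\sum_u\sigma_{y,u}u$ of vectors $u\in\Delta_t$ that vanish outside the support of $b^y$ and satisfy $u^z\le b^{yz}+1/t$.

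Set $f_{g,y,u}=x_g^y\sigma_{y,u}$. The objective equals $\mathrm{mindisc}_1$, and only the last constraint needs checking. Let $\sigma_{y,u}>0$. If $\hat p_g^z=0$, then $\pi_g^yx_g^yb^{yz}=0$, so $\pi_g^yx_g^yu^z=0$. Otherwise, $\pi_g^yx_g^yu^z\le\hat p_g^z+\pi_g^y/t\le2\hat p_g^z$.

For the upper bound, let $(\sigma,f)$ be an optimal solution. For each $y$, draw $u_{y,1},\ldots,u_{y,h}$ from $\sigma_y$, all independently. Let $x_{g,y,j}=f_{g,y,u}/\sigma_{y,u}$ for $u=u_{y,j}$, and define
$$b^y=\frac1h\sum_ju_{y,j},\qquad Z_g^z=\frac1h\sum_{y,j}\pi_g^y\,x_{g,y,j}\,u_{y,j}^z .$$
Call $z$ *overloaded* in $g$ if $Z_g^z>(1+\gamma)\hat p_g^z$. Set $x_g^y=0$ if the support of $b^y$ contains a label that is overloaded in $g$. Otherwise, set $x_g^y=\min_jx_{g,y,j}/(1+\gamma)$. The left side of Eq. (2) is zero for an overloaded label, and is at most $Z_g^z/(1+\gamma)\le\hat p_g^z$ for any other label. Hence $(B,x)$ is a packing.

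The terms of $Z_g^z$ are independent, each lies in $[0,2\hat p_g^z/h]$, and $\mathbb E[Z_g^z]\le\hat p_g^z$. In particular, a label with $\hat p_g^z=0$ is never overloaded. Fix $g,y,j$, condition on $u_{y,j}$, and let $z$ be in its support, with $\hat p_g^z>0$. Since $h\ge4/\gamma$, the label $z$ is overloaded only if the remaining terms sum to more than $(1+\gamma/2)\hat p_g^z$. By the Chernoff bound, this has probability at most $\exp(-\gamma^2h/24)$. By a union bound, the support of $b^y$ contains a label overloaded in $g$ with probability at most
$$t\cdot h\exp(-\gamma^2h/48)\cdot\exp(-\gamma^2h/48)\le t\cdot\frac{18}{\gamma^2}\cdot\frac{\gamma^3}{18t}=\gamma .$$
Outside this event, $1-x_g^y\le\gamma+\sum_j(1-x_{g,y,j})$. Therefore,
$$\mathbb E[1-x_g^y]\le2\gamma+h\Big(1-\sum_uf_{g,y,u}\Big).$$
Summing with the weights $w_g\pi_g^y$ and applying Lemma 2 completes the proof. ∎

Together, Theorems 3 and 10 determine how much tolerance an efficient audit can have.

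**Corollary 11** *For every $\delta\in(0,\frac12]$ there are $c,C>0$ such that the following holds for every sufficiently large fixed $t$, on inputs of imbalance at most $t$.*

1. *Distinguishing $\mathrm{mindisc}_1\le c/\ln t$ from $\mathrm{mindisc}_1\ge\delta$ takes polynomial time.*
2. *Distinguishing $\mathrm{mindisc}_1\le C\ln\ln t/\ln t$ from $\mathrm{mindisc}_1\ge1-\delta$ is NP-hard.*

**Proof** Apply Theorem 10 with $\gamma=\delta/4$, so that $h=O_\delta(\ln t)$, and choose $c$ such that $c/\ln t\le\delta/(4h)$. If $\mathrm{mindisc}_1\le c/\ln t$, then $\lambda\le\delta/(4h)$. If $\mathrm{mindisc}_1\ge\delta$, then $\lambda\ge\delta/(2h)$. This proves the first part.

For the second part, apply Theorem 3 with a rational $\varepsilon$ between $C_\delta\ln\ln t/\ln t$ and twice this number. For large $t$ we have $1/\varepsilon\le\ln t$, so $(1/\varepsilon)^{C_\delta/\varepsilon}\le t$. ∎

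## 7. Discussion

Label proportions can imply that a classifier is unfair to almost everyone, while this implication remains out of reach of every efficient auditing procedure, unless P = NP. Giving the auditor more computing power does not remove the difficulty if the conclusion must be verified by someone else. Suppose that every input with $\mathrm{mindisc}_1\ge0.99$ had a short, efficiently checkable proof that $\mathrm{mindisc}_1>0.01$. By Theorem 3, every unsatisfiable formula would then have a short refutation, so NP would equal coNP.

These are worst-case results, and the reduction uses many labels and regions. They do not conflict with the good performance that Sabato et al. (2024) observe on problems with few labels. They do show that a guarantee better than Lemma 1 must depend on some property of the input. Theorem 10 shows that imbalance is one such property, although its linear program is practical only for very small $t$. Two questions remain open: whether the factor $\ln\ln t$ in Corollary 11 can be removed, and whether a tolerance of order $1/\ln t$ can be achieved in time whose exponent does not depend on $t$.

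## Appendix A. Proof of Lemma 5

Let $r$ be a uniformly random function, and fix $I\subseteq\mathbb F_q$ with $|I|\ge q/R$. Let $\mathcal E_I$ be the event that every line of $\mathcal L$ contains at most $R$ of the points $(i,r(i))$, $i\in I$. We show that $\mathbb P[\mathcal E_I]\le2^{-2q}$. The lemma then follows by a union bound over $I$.

Let $\theta=R^4$ and $m=\lfloor q/(4R)\rfloor\ge q/(8R)$. We reveal $2m$ values of $r$ on $I$, one at a time, in an adaptive order specified below. We stop early if some line of $\mathcal L$ contains more than $R$ revealed points. Let $n_\ell$ be the current number of revealed points on $\ell$, and define
$$\Phi=\sum_{\ell\in\mathcal L}\theta^{n_\ell},\qquad Y(p)=\sum_{\ell\in\mathcal L:\ p\in\ell}\theta^{n_\ell}\quad\text{for }p\in\mathbb F_q^2 .$$
Initially $\Phi=Jq$, and revealing the point $p$ increases $\Phi$ by $(\theta-1)Y(p)$.

Consider the state before some step. For a uniform point $p\in\mathbb F_q^2$, the intercepts of the $J$ lines of $\mathcal L$ through $p$ are uniform and pairwise independent. Thus, $Y(p)$ is a sum of $J$ pairwise independent terms in $[1,\theta^R]$. Its mean is $\Phi/q\ge J$, and its variance is at most $\theta^R\Phi/q$. Call $p$ *light* if $Y(p)<\Phi/(2q)$. By Chebyshev's inequality, at most a $4\theta^R/J=4R^{-4R}$ fraction of the points are light.

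At least $q/(2R)$ elements of $I$ are still unrevealed. So for one of them, say $i$, at most a fraction
$$\kappa:=8R^{1-4R}$$
of the points of $\{i\}\times\mathbb F_q$ are light. We reveal $r(i)$ for the first such $i$. Given the past, the new point is light with probability at most $\kappa$.

If $\mathcal E_I$ holds, then all $2m$ steps are performed, and at the end $\Phi\le\theta^RJq$. A step whose point is not light multiplies $\Phi$ by at least
$$1+\frac{\theta-1}{2q}\ge\exp\Big(\frac{\theta-1}{4q}\Big).$$
Since $R\ge32$, any $m$ such steps would multiply it by at least
$$\exp\Big(\frac{R^4-1}{32R}\Big)\ge\exp(R^2-1)>\exp(4R\ln R)=\theta^R .$$
Hence, under $\mathcal E_I$, more than $m$ steps reveal a light point. It follows that $\mathbb P[\mathcal E_I]\le\binom{2m}{m}\kappa^m\le(4\kappa)^m$. Finally, $4\kappa\le R^{2-4R}\le2^{-16R}$ and $m\ge q/(8R)$, so $\mathbb P[\mathcal E_I]\le2^{-2q}$. ∎

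## Appendix B. Proof of Lemma 6

We first obtain the two cases without a degree bound, and then make the system regular.

**Randomizing the shifts.** Take a system from Theorem 4 with $\zeta=q^{-q}$. Replace each constraint by $q^2$ copies, one for each affine function, and add this function to the shifts of the copy.

In the first case of Theorem 4, an affine trace becomes a uniformly random affine function on the copies. So the fraction of traces that are not transversal is at most $\zeta+J/q\le1/R$.

In the second case, fix an assignment $\phi$ and a function $r:\mathbb F_q\to\mathbb F_q$. Apply the guarantee of Theorem 4 to the assignment that equals $\phi-r(i)$ on $V_i$. This shows that the trace of $\phi$ differs from $r$ by an affine function on at most a $2q^{2-q}$ fraction of the original constraints. So it equals $r$ on at most a $2q^{-q}$ fraction of the new ones. By Lemma 5,
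$$\text{for every assignment, at most a }2^{1-q}\text{ fraction of the traces are scattered.} \tag{8}$$
Denote the new system by $(V,E)$, and discard variables that occur in no constraint.

**Expanders and a sampler.** Let $\tau=1/(4R)$, and let $E_v$ be the set of constraints that contain $v$. On any given number of vertices, one can construct in polynomial time a regular multigraph of constant degree whose nontrivial normalized eigenvalues are bounded in absolute value by a constant smaller than $1$ (see Dinur, 2007, Section 2). Taking a power, we obtain a $D$-regular multigraph on each $E_v$, with the same $D=q^{O(1)}$, for which this bound is $\tau q^{-3/2}$. Write $\Gamma_v(e,j)$, $j\in\mathbb Z_D$, for the neighbors of $e$.

We also need a multiset $\Omega$ of vectors $\omega=(\omega_i)_{i\in\mathbb F_q}\in\mathbb Z_D^q$ with two properties.

1. Each coordinate of a uniform member of $\Omega$ is uniform in $\mathbb Z_D$.
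2. For every table $T:\mathbb F_q\times\mathbb Z_D\to\mathbb F_q$, the probability that $i\mapsto T(i,\omega_i)$ is scattered for a uniform $\omega\in\Omega$ exceeds the same probability for a uniform $\omega\in\mathbb Z_D^q$ by at most $\tau$.

To see that it exists, draw $\lceil qD\ln q/\tau^2\rceil$ independent uniform vectors, and include all $D$ translates of each by multiples of the all-one vector. The first property always holds. By Hoeffding's inequality, applied to the averages over the translates, the second fails for a given table with probability at most $q^{-2qD}$. There are $q^{qD}$ tables, so a suitable $\Omega$ exists. It depends only on $R$, and can be built into the reduction. Set $d=|\Omega|=q^{O(1)}$.

**The regular system.** Its variables are the pairs $(v,e)$ with $e\in E_v$, and its constraints are the pairs $(e,\omega)\in E\times\Omega$. In position $i$, the constraint $(e,\omega)$ has the variable $(v_{e,i},\Gamma_{v_{e,i}}(e,\omega_i))$ and the shift $s_{e,i}$. Each $e'\in E_v$ equals $\Gamma_v(e,j)$ for exactly $D$ pairs $(e,j)$. By the first property of $\Omega$, each such pair places $(v,e')$ in $d/D$ constraints. So the system is $d$-regular.

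In the first case, giving each $(v,e)$ the value of $v$ preserves the distribution of the traces. This gives the Yes case.

In the second case, fix an assignment $\psi$ to the new variables. Let $\mu_v$ be the distribution of $\psi(v,e)$ for a uniform $e\in E_v$. Let $\mu_{v,e}$ be the distribution of $\psi(v,\Gamma_v(e,j))$ for a uniform $j$. Applying the eigenvalue bound to the indicator of each value and summing over the values gives
$$\mathbb E_{e\in E_v}\|\mu_{v,e}-\mu_v\|_2^2\le\tau^2q^{-3},\qquad\text{hence}\qquad\mathbb E_{e\in E_v}\|\mu_{v,e}-\mu_v\|_1\le\tau/q .$$
A uniform $e\in E$, conditioned on $v_{e,i}=v$, is uniform in $E_v$. Therefore, on average over $e$, the product distributions $\bigotimes_i\mu_{v_{e,i},e}$ and $\bigotimes_i\mu_{v_{e,i}}$ are within total variation distance $\tau$.

The second product is the distribution of the values on $e$ when each $v\in V$ independently draws a value from $\mu_v$. By Eq. (8), it yields a scattered trace with probability at most $2^{1-q}$, on average over $e$. The first product is the distribution of the values that $(e,\omega)$ would read for a uniform $\omega\in\mathbb Z_D^q$. Now apply the second property of $\Omega$ to the table $T(i,j)=\psi(v_{e,i},\Gamma_{v_{e,i}}(e,j))-s_{e,i}$. It follows that the fraction of scattered traces of $\psi$ is at most $2^{1-q}+2\tau<1/R$. This gives the No case. ∎
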